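# A short convergence proof for Kiwiel's aggregate subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kiwiel showed in 1986 that every accumulation point of his aggregate subgradient method with locality measures is stationary, provided that the objective is locally Lipschitz on $\mathbb R^N$ and each line search terminates. We give a short, self-contained proof under the same assumptions. Near a nonstationary point, the cuts kept by the method satisfy one linear inequality, which aggregation preserves. This observation replaces the customary limiting argument based on Carathéodory's theorem. The proof uses no compactness, so it also covers strong accumulation points in a Hilbert space when the objective is Lipschitz on bounded sets.

*Mathematics Subject Classification:* Primary 65K05, Secondary 49J52, 90C26.

*Keywords:* Nonsmooth optimization, bundle methods, subgradient aggregation, locality measures, global convergence.

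## 1. Introduction

This paper gives a short proof of the main theorem of Kiwiel [11, Theorem 3.6]. The theorem concerns a bundle method that minimizes a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$ from the values $f(x)$ and one subgradient $g_f(x)\in\partial f(x)$ per point. It states that, if every line search terminates, then all accumulation points of the iterates are stationary. Neither the iterates nor the level sets of $f$ are assumed bounded.

The proof in [11] treats finitely and infinitely many serious steps separately, and takes its two hardest parts from other papers. The first is a quantitative estimate of the progress made by a null step, from [9]. The second is a passage to the limit in the aggregate subgradients, from Mifflin [12]. In the usual form of the latter argument, Carathéodory's theorem reduces each aggregate to a fixed number of terms. One then extracts subsequences along which the weights, trial points and subgradients converge, and identifies the terms with positive limiting weight. Versions for related methods appear in [3,5,10,14].

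We take no limits of aggregates. Near a nonstationary point there are a direction $e$ and constants $\delta,M>0$ such that each stored subgradient $g$ and its distance estimate $s$ satisfy
$$\langle g,e\rangle\le-\delta+Ms .$$
This inequality survives convex combinations, so the aggregate subgradient and the aggregate distance cannot both be small. The predicted decrease is therefore bounded away from zero near the point. Iterates that kept returning there would be trapped in an endless run of null steps, and such a run drives the predicted decrease to zero. For this last fact a qualitative argument suffices, and the estimate from [9] is not needed.

Several ingredients are borrowed. Keeping nearby subgradients away from the origin goes back at least to Goldstein [4], and our term $Ms$, which accounts for distant subgradients, is the device behind Markov's inequality. Arguing from uniform progress near a nonstationary point is a standard scheme; see Polak [13]. The treatment of null steps adapts a familiar argument from the convex theory [2], [7, Chapter XV]. The invariants in Lemma 3.2, the use of the serious step test and the distance estimate for convex $f$ are essentially Kiwiel's [8,9,11]. We prove all of these in the form needed. Our contribution is Lemma 3.3, which we have not found in the literature, and the shorter proof built on it.

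Section 2 states the method, Section 3 proves its convergence, and Section 4 contains concluding remarks.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and conv for the convex hull. Throughout, $f$ is Lipschitz on every bounded set, which in $\mathbb R^N$ is the same as being locally Lipschitz. Clarke's directional derivative and subdifferential are
$$f^\circ(x;e)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+te)-f(y)}{t},\qquad \partial f(x)=\{g:\langle g,e\rangle\le f^\circ(x;e)\text{ for all }e\}.$$
This agrees with the definition by limits of gradients used in [11]; see [1, Theorem 2.5.1]. A point $x$ is *stationary* if $0\in\partial f(x)$. Apart from the Karush–Kuhn–Tucker conditions for quadratic programs, we use only three basic facts [1, Propositions 2.1.1, 2.1.2 and 2.2.7]:

- The function $f^\circ(\cdot\,;e)$ is upper semicontinuous.
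- If $f$ is $L$-Lipschitz near $x$, then $|g|\le L$ for all $g\in\partial f(x)$. In particular, $g_f$ is bounded on bounded sets.
- If $f$ is convex, then $\partial f$ is the subdifferential of convex analysis.

## 2. The method

A *cut* is a pair $(\ell,s)$ consisting of an affine function $\ell$ and a distance estimate $s\ge0$. Convex combinations of cuts are formed componentwise. The linearization of $f$ at $y$ is
$$\ell_y(x)=f(y)+\langle g_f(y),x-y\rangle .$$
At the iterate $x^k$, the *locality measure* of a cut is
$$\alpha^k(\ell,s)=\max\{|f(x^k)-\ell(x^k)|,\ \gamma s^2\}.$$
It is a convex function of the cut. The method keeps a finite bundle $B^k$ of cuts and a radius $a^k$. At most one cut in the bundle is labelled *aggregate*, and the others are *ordinary*.

### 2.1. Algorithm

*Step 0: Initialization.* Fix $x^1\in\mathbb R^N$, $\varepsilon_s\ge0$, $\bar a>0$, $\bar t\in(0,1]$, and positive $m_L,m_\alpha,m_R$ with $m_L+m_\alpha<m_R<1$. Fix $\gamma>0$; if $f$ is convex, $\gamma=0$ is also allowed. Let $B^1$ consist of the ordinary cut $(\ell_{x^1},0)$, and put $a^1=0$, $k=1$.

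*Step 1: Direction finding.* Let $(d^k,u^k)$ solve
$$\min_{d,u}\ \tfrac12|d|^2+u\quad\text{subject to}\quad-\alpha^k(\ell,s)+\langle\nabla\ell,d\rangle\le u\ \text{ for all }(\ell,s)\in B^k, \tag{2.1}$$
with Lagrange multipliers $\lambda_b$, $b\in B^k$. Put
$$(\tilde\ell^k,\tilde s^k)=\sum_{b\in B^k}\lambda_b\,b,\qquad p^k=\nabla\tilde\ell^k,\qquad\tilde\alpha^k=\alpha^k(\tilde\ell^k,\tilde s^k),$$
$$\Delta^k=|p^k|^2+\tilde\alpha^k,\qquad w^k=\tfrac12|p^k|^2+\tilde\alpha^k .$$

*Step 2: Stopping test.* Stop if $w^k\le\varepsilon_s$.

*Step 3: Line search.* Find $t^k\in[0,1]$ for which one of the two steps below can be taken, where
$$y^{k+1}=x^k+t^kd^k,\qquad g^{k+1}=g_f(y^{k+1}),\qquad\beta^k=\alpha^k(\ell_{y^{k+1}},|y^{k+1}-x^k|).$$
A *serious step* sets $x^{k+1}=y^{k+1}$ and requires $t^k>0$ together with
$$f(y^{k+1})\le f(x^k)-m_Lt^k\Delta^k, \tag{2.2}$$
$$t^k\ge\bar t\quad\text{or}\quad\beta^k>m_\alpha\Delta^k. \tag{2.3}$$
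A *null step* sets $x^{k+1}=x^k$ and requires $t^k\le\bar t$ together with
$$\beta^k-\langle g^{k+1},d^k\rangle\le m_R\Delta^k. \tag{2.4}$$

*Step 4: Updating.* Discard from $B^k$ the aggregate cut, if present, and any selection of ordinary cuts. Insert $(\tilde\ell^k,\tilde s^k)$ as the aggregate cut, and apply to every cut the shift
$$(\ell,s)\mapsto(\ell,\ s+|x^{k+1}-x^k|). \tag{2.5}$$
Then insert the ordinary cut $(\ell_{y^{k+1}},|y^{k+1}-x^{k+1}|)$ to obtain $B^{k+1}$. Put
$$a^{k+1}=\max\{a^k+|x^{k+1}-x^k|,\ |y^{k+1}-x^{k+1}|\}.$$

*Step 5: Resetting.* Skip this step unless the step was serious and $a^{k+1}>\bar a$. Discard from $B^{k+1}$ the aggregate cut, all cuts with $s>\bar a$, and possibly others, but keep the newest ordinary cut, which has $s=0$. Redefine $a^{k+1}$ as the largest remaining $s$.

*Step 6.* Return to Step 1 with $k+1$ in place of $k$.

To compare this with [11], identify a cut with the triple $(\nabla\ell,\ell(x^k),s)$ stored there. Our predicted decrease $\Delta^k$ is Kiwiel's $-v^k$, our $t^k$ is his $t_R^k$, and our $\beta^k$ is his $\alpha(x^k,y^{k+1})$. In his formula (2.10) we read $\tilde f(x;y)$ as the linearization $\ell_y(x)$, in agreement with his (2.2). He also requires the cut generated at the current iterate to stay in the bundle, a restriction that we do not need. Thus every run of Algorithm 2.1 of [11] is a run of the algorithm above.

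## 3. Convergence

As in [11, Section 3], we assume that Step 3 is completed whenever it is reached. How the stepsize is found plays no role.

We begin with one inequality for the subproblem and apply it to the two cuts that a null step inserts.

**Lemma 3.1.** *The multipliers $\lambda_b$ are nonnegative and sum to one, and $d^k=-p^k$. Every $(\ell,s)\in B^k$ satisfies*
$$\Delta^k\le\alpha^k(\ell,s)+\langle\nabla\ell,p^k\rangle, \tag{3.1}$$
*or equivalently*
$$w^k+\tfrac12|p^k-\nabla\ell|^2\le\tfrac12|\nabla\ell|^2+\alpha^k(\ell,s). \tag{3.2}$$
*If step $k$ is null, then*
$$w^{k+1}+\tfrac12|p^{k+1}-p^k|^2\le w^k, \tag{3.3}$$
$$\Delta^{k+1}\le m_R\Delta^k+\langle g^{k+1},p^{k+1}-p^k\rangle. \tag{3.4}$$

**Proof.** The first assertion is part of the Karush–Kuhn–Tucker conditions for (2.1). Feasibility, complementary slackness and the convexity of $\alpha^k$ give, in turn,
$$\alpha^k(\ell,s)+\langle\nabla\ell,p^k\rangle\ \ge\ -u^k\ =\ \sum_b\lambda_b\alpha^k(b)+|p^k|^2\ \ge\ \Delta^k .$$
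This is (3.1), and completing the square gives (3.2).

After a null step we have $\alpha^{k+1}=\alpha^k$, the shift is the identity, and there is no reset. Hence $B^{k+1}$ contains the aggregate cut, with gradient $p^k$ and measure $\tilde\alpha^k$, and the new cut, with gradient $g^{k+1}$ and measure $\beta^k$. At iteration $k+1$, inequality (3.2) for the former is (3.3). Inequality (3.1) for the latter, added to (2.4), is (3.4). □

Next we record where the aggregate comes from. Let
$$E^k=\{(\ell_y,s):\ |y-x^k|\le s\le a^k\}.$$

**Lemma 3.2.** *At every iteration, $(\tilde\ell^k,\tilde s^k)\in\operatorname{conv}E^k$ and*
$$|p^k|\le\sqrt{2w^k}\le|g_f(x^k)|,\qquad a^k\le\max\{\bar a,|g_f(x^k)|\}. \tag{3.5}$$

**Proof.** We check by induction that the ordinary cuts of $B^k$ lie in $E^k$ and that its aggregate cut, if present, lies in $\operatorname{conv}E^k$. This implies $(\tilde\ell^k,\tilde s^k)\in\operatorname{conv}E^k$, and it is clear for $k=1$. With $a^{k+1}$ as in Step 4, the new cut lies in $E^{k+1}$, and the shift (2.5) maps $E^k$ into $E^{k+1}$ by the triangle inequality. Being affine, the shift also maps $\operatorname{conv}E^k$ into $\operatorname{conv}E^{k+1}$. A reset leaves only ordinary cuts, and these have $s\le a^{k+1}$ for the redefined radius.

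The first inequality in (3.5) holds by the definition of $w^k$, and the others follow by induction. If $k=1$ or step $k-1$ was serious, then $a^k\le\bar a$, and (3.2) for the cut $(\ell_{x^k},0)\in B^k$ gives $w^k\le\frac12|g_f(x^k)|^2$. A null step leaves $x^k$ unchanged, does not increase $w^k$ by (3.3), and gives $a^{k+1}\le\max\{a^k,|p^k|\}$. It therefore preserves (3.5). □

If $f$ is convex, then $\ell_y\le f$ for all $y$. Lemma 3.2 then gives $\tilde\ell^k\le f$, so that
$$f(z)\ge f(x^k)-\tilde\alpha^k+\langle p^k,z-x^k\rangle\quad\text{for all }z. \tag{3.6}$$

We come to the key step.

**Lemma 3.3.** *If $\bar x$ is not stationary, then there are $r,c>0$ such that $\Delta^k\ge c$ whenever $|x^k-\bar x|\le r$.*

**Proof.** Let $\gamma>0$. Since $0\notin\partial f(\bar x)$, some unit vector $e$ has $f^\circ(\bar x;e)<0$. By upper semicontinuity there are $\delta,r>0$ with
$$\langle g_f(y),e\rangle\le f^\circ(y;e)\le-\delta\quad\text{whenever }|y-\bar x|\le2r .$$
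Consider the indices $k$ with $|x^k-\bar x|\le r$. Their radii $a^k$ are bounded by (3.5), so there is an $L$, independent of $k$, such that $|g_f(y)|\le L$ whenever $|y-x^k|\le a^k$. Put $M=(L+\delta)/r$. Every cut $(\ell,s)=(\ell_y,s)\in E^k$ satisfies
$$\langle\nabla\ell,e\rangle\le-\delta+Ms. \tag{3.7}$$
Indeed, if $s\le r$ then $|y-\bar x|\le2r$, and if $s>r$ then the right side exceeds $L$. Inequality (3.7) passes to convex combinations, so it holds for $(\tilde\ell^k,\tilde s^k)$ by Lemma 3.2. Both $|p^k|^2$ and $\gamma(\tilde s^k)^2$ are at most $\Delta^k$, and hence
$$\delta\le|p^k|+M\tilde s^k\le(1+M/\sqrt\gamma)\sqrt{\Delta^k},$$
as required.

If $\gamma=0$, then $f$ is convex and $\bar x$ is not a minimizer. Choose $z$ and $\delta,r>0$ with $f(x)\ge f(z)+\delta$ for $|x-\bar x|\le r$. When $x^k$ lies in this ball, (3.6) gives $\delta\le\Delta^k+(|z-\bar x|+r)\sqrt{\Delta^k}$, which again bounds $\Delta^k$ away from zero. □

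On the other hand, no such bound can hold on a bounded set to which the iterates keep returning.

**Lemma 3.4.** *If $U$ is bounded and $K=\{k:x^k\in U\}$ is infinite, then $\inf_{k\in K}\Delta^k=0$.*

**Proof.** Suppose that $\Delta^k\ge c>0$ for all $k\in K$. By (3.5), $\{p^k\}_{k\in K}$ is bounded, so the points $x^k,y^{k+1}$, $k\in K$, lie in one open ball. Let $L$ be a Lipschitz constant of $f$ on that ball. For $k\in K$ we then have
$$|g^{k+1}|\le L,\qquad\beta^k\le\max\{2Lt^k|p^k|,\ \gamma(t^k|p^k|)^2\}.$$

The sequence $\{f(x^k)\}$ is nonincreasing and bounded along $K$, so it converges. If $K$ contained infinitely many serious steps, then (2.2) would force $t^k\to0$ along them, hence also $\beta^k\to0$, contrary to (2.3). So step $k$ is null for all large $k\in K$. A null step at $k\in K$ gives $k+1\in K$. Therefore every large $k$ belongs to $K$ and is a null step.

Since $w^k\ge0$, summing (3.3) shows that $p^{k+1}-p^k\to0$. By (3.4), for all large $k$,
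$$\Delta^{k+1}\le\Delta^k-(1-m_R)c+L|p^{k+1}-p^k| .$$
Thus $\Delta^k\to-\infty$, a contradiction. □

The main theorem follows by comparing the last two lemmas.

**Theorem 3.5** (Kiwiel [11, Lemma 3.1 and Theorem 3.6]). *Let $f$ be locally Lipschitz, let $\varepsilon_s=0$, and suppose that every line search terminates. If Algorithm 2.1 stops at iteration $k$, then $0\in\partial f(x^k)$. If it does not stop, then $0\in\partial f(\bar x)$ for each accumulation point $\bar x$ of $\{x^k\}$.*

**Proof.** Let $\bar x$ be nonstationary, and take $r,c$ from Lemma 3.3. The algorithm cannot stop at $\bar x$, because $w^k\ge\Delta^k/2\ge c/2$ there. By Lemma 3.4, only finitely many $k$ satisfy $|x^k-\bar x|\le r$, so $\bar x$ is not an accumulation point. □

For completeness we also derive the stronger conclusion for convex functions, using the distance estimate of [8].

**Theorem 3.6** (Kiwiel [11, Theorem 3.7]). *Under the assumptions of Theorem 3.5, let $f$ be convex and $\{x^k\}$ infinite. Then $f(x^k)\downarrow\inf f$. If the infimum is attained, then $\{x^k\}$ converges to a minimizer.*

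**Proof.** If no $z$ satisfies $f(z)\le f(x^k)$ for all $k$, then $f(x^k)\downarrow\inf f$ and the infimum is not attained. Otherwise, take such a $z$. By (3.6), $\langle p^k,z-x^k\rangle\le\tilde\alpha^k$. At a serious step, $t^k\le1$ and (2.2) give
$$|x^{k+1}-z|^2-|x^k-z|^2=2t^k\langle p^k,z-x^k\rangle+(t^k)^2|p^k|^2\le2t^k\Delta^k\le\frac2{m_L}\bigl(f(x^k)-f(x^{k+1})\bigr).$$
Null steps do not move the iterate, so
$$\phi^k(z)=|x^k-z|^2+\frac2{m_L}\bigl(f(x^k)-f(z)\bigr)$$
is nonincreasing in $k$. Hence $\{x^k\}$ is bounded and has an accumulation point $\bar x$, which minimizes $f$ by Theorem 3.5. We may now take $z=\bar x$. The monotone sequence $\phi^k(\bar x)$ has a subsequence tending to zero, so $x^k\to\bar x$ and $f(x^k)\downarrow\min f$. □

Lemma 3.4 also yields the termination result of [11] for $\varepsilon_s>0$. If $U=\{x:f(x)\le f(x^1)\}$ is bounded, the algorithm must stop, since otherwise $x^k\in U$ and $\Delta^k\ge w^k>\varepsilon_s$ for all $k$.

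## 4. Conclusions

The convergence theorem of [11] rests on two inequalities for cuts. Inequality (3.1), which comes from the subproblem, bounds the directions and controls the null steps. Inequality (3.7), which comes from nonstationarity, keeps the predicted decrease away from zero. No Carathéodory reduction, limit of weights or subgradients, dual subproblem or rate estimate for null steps is needed. Termination of the line search remains an assumption, as in [11], where a semismoothness condition that ensures it is given.

Lemmas 3.1–3.4 do not use finite dimension. The facts quoted from [1] hold in any real Hilbert space, and (2.1) reduces to a problem on the span of finitely many gradients. Theorem 3.5 therefore holds in such a space, with the same proof, for functions that are Lipschitz on bounded sets and for accumulation points in the norm topology. A different nonconvex bundle method in Hilbert space is analysed in [6]. Our proof of Theorem 3.6 does use compactness, and we claim that theorem only in $\mathbb R^N$.
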